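\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\B{\mathcal{B}}
\def\M{\mathcal{M}}
\def\Prob{\mathbb{P}}
\def\Expect{\mathbb{E}}
\DeclareMathOperator{\Real}{real}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title{A Coherence Proof of the Restricted Isometry Property\\ for Magnetic Resonance Fingerprinting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the compressed sensing analysis of Magnetic Resonance Fingerprinting due to Davies, Puy, Vandergheynst and Wiaux, we give a short proof of their restricted isometry theorem for random echo-planar sampling. The proof has three steps: Parseval's identity writes the isometry error as a sum over pairs of voxels; Hoeffding's inequality bounds the contribution of a pair; and the Cauchy--Schwarz inequality adds the contributions. The resulting sampling condition has explicit constants, does not involve the number of voxels, and holds whenever the original condition does.
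\end{abstract}

\section{Introduction}

Magnetic Resonance Fingerprinting (MRF) \cite{Ma} estimates tissue parameters from a sequence of heavily undersampled images. Davies, Puy, Vandergheynst and Wiaux \cite{DPVW} gave it a compressed sensing foundation. Their main theorem says that random Echo-Planar Imaging (EPI) has the Restricted Isometry Property (RIP) on the MRF signal model, provided that differences between voxel responses are well spread in time. The theorem is restated in \cite{DPVW2} and applied in \cite{GCWD}, but we know of no proof other than the original.

That proof splits the image into groups of $p$ mutually aliased voxels, where $p$ is the undersampling factor. It shows that the energy of one aliased sequence concentrates and transfers this to a whole group. A separate embedding lemma, which passes from squared to unsquared norms and back, extends the estimate to the $p$-fold product of the voxel model. A last union bound runs over the groups.

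Here we observe that two voxels at a time are enough. The isometry error is a quadratic form with zero diagonal, and all its cross terms are values of the same $p-1$ bilinear forms, wherever the voxels lie. Each form is a sum of independent random phases, so a scalar tail bound and a cover of the chords of a \emph{single} voxel control it. The groups, the product model, the embedding lemma and the union bound over the image are no longer needed.

The tools are standard. Haupt, Bajwa, Raz and Nowak \cite{HBRN} proved a RIP for Toeplitz matrices by bounding Gram entries with Hoeffding's inequality and summing them with Gershgorin's theorem, and we follow that pattern. Coherence was extended to subspaces in \cite{EKB}, and the version for chords of manifolds that we use is due to Hegde and Baraniuk \cite{HB}. The use of a finite cover is as in \cite{BDDW}. The aliasing formula is classical and is also used in \cite{DPVW}, while sums similar to our bilinear forms appear in the MRF error analysis of Stolk and Sbrizzi \cite{SS}. Our contribution is to show that this elementary route gives the whole theorem of \cite{DPVW}.

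In \S\ref{sec:mrf} we recall the acquisition model. In \S\ref{sec:rip} we state the theorem and check that it assumes no more than the original. We close with an open question. The complete proof is in Appendix~\ref{app:proof} and uses no result from \cite{DPVW}.

\section{Magnetic Resonance Fingerprinting}
\label{sec:mrf}

We use the model and notation of \cite{DPVW}.

\subsection{The Bloch response cone}

An excitation sequence of $L$ pulses, applied to a slice of $N$ voxels, produces an image sequence $X\in\C^{N\times L}$. The column $X_{:,l}$ is the $l$th image and the row $X_{i,:}$ is the response of voxel $i$. Each row has the form $\rho B(\theta)$, where $\rho\ge0$ is the proton density, $\theta\in\M$ lists the tissue parameters and $B:\M\to\C^L$ comes from the Bloch equations. Writing $\B=B(\M)$, the rows lie in the cone $\R_+\B$, and the signal model is $(\R_+\B)^N$.

\subsection{Random EPI sampling of $k$-space}

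Let $N=n^2$, and index both voxels $i$ and frequencies $k=(k_x,k_y)$ by $(\Z/n\Z)^2$. With $j=\sqrt{-1}$, the unitary Fourier transform is
\[
(Fx)_k=\frac1n\sum_i x_i\,e^{-j2\pi k\cdot i/n}.
\]
Let $p$ divide $n$,\footnote{This is implicit in \cite{DPVW}: otherwise the sampling pattern defined there leaves the grid when $\zeta=p-1$.} and let $P(\zeta)$ retain the $M=N/p$ frequencies with $k_y\equiv\zeta\pmod p$. The \emph{random EPI operator} $h:\C^{N\times L}\to\C^{M\times L}$ is given by
\[
h(X)_{:,l}=P(\zeta_l)FX_{:,l},
\]
where $\zeta_1,\dots,\zeta_L$ are independent and uniform on $\{0,\dots,p-1\}$. It has the RIP with constant $\delta$ if
\begin{equation}\label{eq:rip}
\bigl|\,p\|h(U)\|_F^2-\|U\|_F^2\,\bigr|\le\delta\|U\|_F^2
\quad\text{for all } U\in(\R_+\B)^N-(\R_+\B)^N.
\end{equation}
For small $\delta$, this guarantees stable recovery of $X$ by iterated projection \cite{Blu,DPVW}.

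\section{Restricted Isometry from Pairwise Coherence}
\label{sec:rip}

\subsection{The sampling condition}

The \emph{chords} of the cone are the nonzero vectors in $\R_+\B-\R_+\B$. Let $S\subset\C^L$ be the set of chords of unit Euclidean norm. Only two features of $S$ will matter.

\begin{Definition}
The \emph{flatness} of the chords is $\lambda=\sup_{u\in S}\|u\|_\infty$. The \emph{covering number} $K(\epsilon)$ is the least size of a subset of $S$ that comes within Euclidean distance $\epsilon$ of every point of $S$.
\end{Definition}

As in \cite{DPVW}, dimension is measured by box counting on normalized chords. A chord has two endpoints, and we say that the cone has \emph{dimension} (at most) $d_\B\ge1$, with covering constant $A\ge1$, if
\begin{equation}\label{eq:dim}
K(\epsilon)\le(A/\epsilon)^{2d_\B},\qquad 0<\epsilon\le1.
\end{equation}
We compare this with the original hypothesis in \S\ref{sec:dim}.

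\begin{Theorem}[RIP for random EPI]\label{th:main}
Let the chords of $\R_+\B$ have flatness $\lambda$, and let $\delta,\eta\in(0,1)$. The random EPI operator satisfies \eqref{eq:rip} with probability at least $1-\eta$ whenever
\begin{equation}\label{eq:new}
\lambda^{-2}\ge8\,\delta^{-2}p^2\log\frac{2pK^2}{\eta},
\qquad K=K\Bigl(\frac{\delta}{4p}\Bigr).
\end{equation}
In particular, for a cone of dimension $d_\B$ it is enough that
\begin{equation}\label{eq:old}
\lambda^{-2}\ge C\,\delta^{-2}p^2d_\B\log\frac{N}{\delta\eta},
\end{equation}
where $C=72+32\log A$ is independent of $p$, $N$, $d_\B$, $\delta$ and $\eta$.
\end{Theorem}

The second assertion is Theorem~1 of \cite{DPVW}. The proof, in Appendix~\ref{app:proof}, gives a direct reading of the factor $\delta^{-2}p^2$. A voxel interferes with $p-1$ others and each interference has size about $\lambda$, so we ask for $p\lambda$ to be small compared with $\delta$.

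\begin{Remark}
Condition \eqref{eq:new} does not contain $N$. Its proof also works with any subset of $\C^L$ in place of $\R_+\B$, once $S$ is taken to be the normalized chords of that set. This includes models with a complex proton density.
\end{Remark}

\subsection{The dimension of the response cone}
\label{sec:dim}

This subsection concerns the meaning of \eqref{eq:dim} and is not used in the proof of Theorem~\ref{th:main}.

The proof in \cite[Appendix~B]{DPVW} takes dimension $d_\B$ to mean that the set $S_p$ of unit vectors in $(\R\B)^p-(\R\B)^p$ has $\epsilon$-covers of size $C_S\,\epsilon^{-(2pd_\B-1)}$, and it absorbs $\log C_S$ into $C$. This implies what we need. Indeed, let $E\subset S$ be a maximal set with pairwise distances greater than $\epsilon$, so that $K(\epsilon)\le|E|$. The points of $p^{-1/2}E^p\subset S_p$ are more than $\epsilon/\sqrt p$ apart, and a ball of radius $\epsilon/(2\sqrt p)$ holds at most one of them. Hence
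\[
K(\epsilon)^p\le C_S\,(2\sqrt p/\epsilon)^{2pd_\B},\qquad 0<\epsilon\le1.
\]
The case $p=1$ gives \eqref{eq:dim} with $A=2C_S$. If the hypothesis is granted only for the value of $p$ in use, we get \eqref{eq:dim} with $A\sqrt p$ in place of $A$. The proof of Theorem~\ref{th:main} allows for this factor with no change in $C$.

The covering bound is asserted in \cite{DPVW} by counting parameters. For completeness we verify \eqref{eq:dim} for the smoothly embedded models considered there, over any compact range of parameters. Related estimates in terms of volume and reach are given in \cite{EW}.

\begin{Proposition}
Let $\M\subset\R^{d-1}$ be compact and let $B$ be $C^2$ near $\M$. Suppose that $\phi(\rho,\theta)=\rho B(\theta)$ is injective, with injective derivative, on $(0,\infty)\times\M$. Then \eqref{eq:dim} holds with $d_\B=d$ and a constant $A$ depending only on $B$ and $\M$.
\end{Proposition}

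\begin{proof}
After multiplying by a cutoff equal to $1$ near $\M$, we may take $B$ to be $C^2$ on $\R^{d-1}$. Then
\[
G(x,e,r)=\int_0^1D\phi(x+tre)\,e\,dt
\]
is $C^1$ on $\R^d\times\R^d\times\R$. It equals $(\phi(x+re)-\phi(x))/r$ for $r>0$, and $D\phi(x)e$ for $r=0$. Consider
\[
Q=\{(x,e,r):\ x\in\{1\}\times\M,\ \|e\|_2=1,\ r\ge0,\ x+re\in[0,1]\times\M\},
\]
a compact subset of an affine space of dimension $2d$. Dividing a chord by the larger of its two densities shows that each point of $S$ is a value of $\pm G/\|G\|_2$ on $Q$.

The hypotheses force $B\ne0$ on $\M$ and hence $G\ne0$ on $Q$. By compactness, $G/\|G\|_2$ is Lipschitz on $Q$. Cutting $Q$ along a grid therefore covers $S$ by $\mathcal O(\epsilon^{-2d})$ sets of diameter at most $\epsilon$. Choose a point of $S$ from each set that meets $S$.
\end{proof}

\begin{Remark}
No proof can remove the dependence of $C$ on the covering constant. Take $p=2$ and $N=4$. Let $\B\subset\{\pm1\}^L$ be a maximal set containing the all-ones vector $\mathbf 1$ such that $|\langle b,b'\rangle|\le L/2$ for distinct $b,b'\in\B$. The cone is a finite union of rays, so it is one dimensional. Also $\lambda^{-2}\ge L/4$, because for $b\ne b'$ and $\rho,\rho'\ge0$,
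\[
\|\rho b-\rho'b'\|_2^2\ge L(\rho^2-\rho\rho'+\rho'^2)\ge\tfrac L4(\rho+\rho')^2.
\]
For any shifts, put $\sigma_l=(-1)^{\zeta_l}$. By maximality some $b\in\B$ has $|\langle\sigma,b\rangle|>L/2$. Let $U$ have rows $\mathbf 1$ and $b$ at voxels $(0,0)$ and $(0,1)$, and zeros elsewhere. By \eqref{eq:alias} below, its isometry error is $2|\langle\sigma,b\rangle|>\frac12\|U\|_F^2$. Thus \eqref{eq:rip} always fails for $\delta=1/2$, however large $L$ is.
\end{Remark}

\section{Conclusions and open questions}

The RIP for random EPI follows from the near orthogonality of two flat chords after one of them is randomly modulated. A single event of this kind serves every pair of aliased voxels, which is why the image size drops out.

We have not addressed the question, raised in \cite{DPVW}, of whether $L\sim p$ pulses can suffice. Adding the cross terms in absolute value ignores cancellation between them. For random convolutions, the quadratic bound of \cite{HBRN} was later made linear, up to logarithms, by chaining \cite{KMR}. Does random EPI admit the same improvement, and can it be proved as briefly?

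\appendix
\section{Proof of Theorem \ref{th:main}}
\label{app:proof}

The only probabilistic result we cite is Hoeffding's inequality \cite[Theorem~2]{Hoe}.

\begin{Lemma}\label{lem:hoeffding}
If $\xi_1,\dots,\xi_L$ are independent real random variables with $\Expect\xi_l=0$ and $|\xi_l|\le c_l$, then $\Prob(|\sum_l\xi_l|>t)\le2\exp\bigl(-t^2/(2\sum_lc_l^2)\bigr)$ for all $t>0$.
\end{Lemma}

For $p=1$ the operator $h$ is an isometry, so assume $p\ge2$. Put $\omega=e^{j2\pi/p}$ and, for $u,v\in\C^L$, define
\[
g_m(u,v)=\Real\sum_{l=1}^L\omega^{m\zeta_l}u_l\overline{v_l},\qquad m=1,\dots,p-1.
\]
These forms are bilinear over $\R$ and always satisfy $|g_m(u,v)|\le\|u\|_2\|v\|_2$. On flat chords they are much smaller.

\begin{Lemma}\label{lem:coherence}
If \eqref{eq:new} holds then, with probability at least $1-\eta$, we have $|g_m(u,v)|\le\delta/p$ for all $u,v\in S$ and $1\le m\le p-1$.
\end{Lemma}

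\begin{proof}
Let $\epsilon=\delta/(4p)$ and let $E\subset S$ be an $\epsilon$-cover of size $K$. Fix $m$ and $u',v'\in E$. The $L$ terms of $g_m(u',v')$ are independent, and have mean zero since $\Expect\,\omega^{m\zeta_l}=0$. They are bounded by $c_l=\lambda|v'_l|$, and $\sum_lc_l^2=\lambda^2$. By Lemma~\ref{lem:hoeffding} and \eqref{eq:new},
\[
\Prob\bigl(|g_m(u',v')|>2\epsilon\bigr)\le2e^{-2\epsilon^2/\lambda^2}\le\frac{\eta}{pK^2}.
\]
So, with probability at least $1-\eta$, none of these $(p-1)K^2$ events occurs. In that case, given $u,v\in S$ with nearest points $u',v'\in E$,
\[
|g_m(u,v)|\le|g_m(u',v')|+|g_m(u-u',v)|+|g_m(u',v-v')|\le4\epsilon=\delta/p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $s=(0,n/p)$. Translating an image $x$ by $ms$ multiplies $(Fx)_k$ by $\omega^{-mk_y}$. Also, $\sum_{m=0}^{p-1}\omega^{m(\zeta-k_y)}$ equals $p$ if $k_y\equiv\zeta\pmod p$ and vanishes otherwise. Parseval's identity therefore gives
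\[
p\|P(\zeta)Fx\|_2^2
=\sum_{m=0}^{p-1}\omega^{m\zeta}\sum_k\omega^{-mk_y}|(Fx)_k|^2
=\sum_{m=0}^{p-1}\omega^{m\zeta}\sum_ix_{i-ms}\overline{x_i}.
\]
Apply this to each column of $U\in\C^{N\times L}$, sum over the columns and take real parts. The term $m=0$ contributes $\|U\|_F^2$, so
\begin{equation}\label{eq:alias}
p\|h(U)\|_F^2-\|U\|_F^2=\sum_{m=1}^{p-1}\sum_ig_m(U_{i-ms,:},U_{i,:}).
\end{equation}
If $U\in(\R_+\B)^N-(\R_+\B)^N$, every row of $U$ is a nonnegative multiple of a point of $S$. On the event of Lemma~\ref{lem:coherence}, the right hand side of \eqref{eq:alias} then has modulus at most
\[
\frac\delta p\sum_{m=1}^{p-1}\sum_i\|U_{i-ms,:}\|_2\|U_{i,:}\|_2\le\delta\|U\|_F^2,
\]
by the Cauchy--Schwarz inequality. This proves \eqref{eq:rip} under \eqref{eq:new}.

Finally, \eqref{eq:old} implies \eqref{eq:new}. Put $\Lambda=\log(N/(\delta\eta))$. Since $N\ge p^2\ge2p\ge4$, we have $\Lambda\ge1$, and \eqref{eq:dim} gives $K\le(AN^2/\delta)^{2d_\B}$. (This remains true with $A\sqrt p$ in \eqref{eq:dim}, as $4p^{3/2}\le N^2$.) Hence
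\[
8\log\frac{2pK^2}{\eta}\le8\Lambda+32d_\B(2\Lambda+\log A)\le(72+32\log A)\,d_\B\Lambda.\qedhere
\]
\end{proof}

\end{document}
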